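# Competing Products Need Not Have a Constant-Factor Approximate Pure Equilibrium in the Awareness-to-Influence Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Awareness-to-Influence (AtI) model, news of several products spreads independently through a social graph, and each user adopts the most similar product that reaches her. When products choose their seeds selfishly, every constant-factor approximate pure Nash equilibrium achieves a constant fraction of the optimal collective influence. We show that such equilibria need not exist, whatever the constant. For all large $n$, we construct an instance with $n$ products, independent cascade diffusion and one seed per product in which, under every choice of seeds, some product can multiply its influence by $\Omega((\log n)^{1/6})$ by moving its seed. In the same setting, for every constant $\alpha$, it is NP-hard to distinguish instances with an exact pure equilibrium from instances with no $\alpha$-approximate one. The proof goes through coverage games in which a resource is shared equally by its claimants of highest priority. With one priority tier these games have exact pure equilibria. With any fixed number of tiers greater than one, we show that the best factor that can be guaranteed lies between $\Omega((\log n)^{1/6})$ and $O(\log n)$.

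## 1 INTRODUCTION

Competitive influence maximization studies products that select seed users in a common social network. Tsaras, Trimponias, Ntaflos and Papadias [17] proposed the Awareness-to-Influence (AtI) model for this task and treated the products as players of a game, called GCW. They showed that GCW is a monotone utility game in the sense of Vetta [18]. They also bounded its price of anarchy by 2.582 at the pure states where each product obtains a $1-1/e$ fraction of its best-response influence. As they point out, a pure equilibrium is not guaranteed to exist.

The natural remedy is to tolerate larger gains. Call a choice of seeds an *$\alpha$-equilibrium* if no product can increase its influence by more than a factor $\alpha$. The argument of [17] bounds the price of anarchy of these states by $1+\alpha$. If some absolute constant $\alpha$ always sufficed, every market would have a seeding that is both approximately stable and approximately optimal.

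There is reason to expect this. In AtI the same number determines which product a user prefers and how much she is worth to that product. A product can therefore take influence from a rival only by collecting at least as much itself. As a result, small cyclic examples cannot give large gaps: with $n$ products and no ties among positive similarities, an $n$-equilibrium always exists (Proposition 1).

We prove that no constant suffices. Our contributions are the following.

- For every integer $\alpha\ge1$ and every $n\ge 2^{432\alpha^6}$, we give an AtI instance with $n$ products and no $\alpha$-equilibrium (Theorem 2). It uses independent cascade, unit budgets and an acyclic graph with three layers. It does not depend on how ties are broken.
- For instances of this kind and every constant $\alpha$, we show that it is NP-hard to distinguish the existence of an exact pure equilibrium from the absence of an $\alpha$-equilibrium (Theorem 3).
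- For coverage games with equal sharing and a fixed number $t\ge2$ of priority tiers, we show that the existence threshold is $(\log n)^{\Theta(1)}$ (Theorem 1 and Corollary 1).
- We show that the factor remains unbounded in coverage games where each player only decides whether to launch one fixed campaign (Theorem 4). Consequently, no constant ratio guarantees a stable menu of public goods [9] once goods may have two different costs.

Section 2 reviews earlier work. Section 3 defines the games, proves the upper bounds and embeds coverage games in AtI. Section 4 contains the main construction. Section 5 derives the hardness and launch-game results, and Section 6 concludes.

## 2 BACKGROUND AND RELATED WORK

Section 2.1 discusses equilibria in related games. Section 2.2 states two results on digraphs that we use.

### 2.1 Equilibria in Diffusion and Coverage Games

AtI builds on the independent cascade and linear threshold models [13]. Its separation of awareness from adoption also appears in the OR model [5]. In other competitive diffusion games, exact pure equilibria may fail to exist [3], and deciding their existence is NP-hard [8]. Such results do not exclude approximate equilibria.

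Coverage games with equal sharing are market sharing games [10], and Rosenthal's potential [16] gives them exact pure equilibria. Ackermann et al. [1] introduced resource-specific priorities into congestion games and showed that singleton games remain potential games. Our tiered games follow their priority rule but allow arbitrary strategy sets. For cost games with priority lists, deciding the existence of a $(3/2-\varepsilon)$-approximate pure equilibrium is NP-complete [15].

Christodoulou et al. [7] proved superconstant nonexistence bounds for weighted congestion games, with a factor that grows with the degree of the cost polynomials. They also converted nonexistence into NP-hardness. Section 5.1 follows that general plan with a different gadget.

The closest question is that of Fish, Gonczarowski and Hart [9]. Agents use their favorite good from a menu. Every offered good must have enough users to cover a common cost, and no omitted good may be able to attract too many. With $g\ge7$ goods, they place the required ratio of the two thresholds between about $23/11$ and $g-2$, and ask how it grows. To our knowledge, only constant lower bounds were previously known for AtI and for the coverage games studied here.

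### 2.2 Digraph Background

Digraphs are finite and have no parallel arcs. Cycles are directed, and a loop is a cycle of length one. A *sink* is a vertex of out-degree zero. For a digraph $D$, define
$$\varphi(D)=\sum_{v\in V(D)}\frac1{1+d^+(v)}.$$

**Fact 1** (Aharoni, Berger, Chudnovsky, Guo and Zerbib [2, Theorem 1.3]). *A nonempty digraph without sinks has a cycle of length at most $2\varphi(D)$.*

**Fact 2** (Anbalagan, Huang, Lovett, Norin, Vetta and Wu [4, Theorem 4.4], with arcs reversed). *For all positive integers $\ell$ and $M$, there is a nonempty digraph with no cycle of length at most $\ell$ in which every set of at most $M$ vertices has a common out-neighbor.*

Fact 2 rests on a theorem of Haight [11]. It was used in [4] to show that well-supported equilibria of bimatrix games require large supports. That work inspired our construction, although we invoke Fact 2 only in Section 5.2. The labels of Section 4.2 are in the spirit of bounded time-stamps [12]. We encode them with the standard polynomial set system, as in [14].

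## 3 PROBLEM AND MODEL DEFINITION

All strategies are pure and all utilities are nonnegative. Given a profile $\mathbb S$, we write $\mathbb S\oplus S'_j$ for the profile in which player $j$ switches to $S'_j$. The empty strategy of $j$ is $\emptyset_j$. We let $[m]=\{1,\dots,m\}$ and $H_d=\sum_{i=1}^d 1/i$.

**Definition 1. (Approximate equilibrium)** For $\alpha\ge1$, a profile $\mathbb S$ of a game with utilities $u_j$ is an *$\alpha$-equilibrium* if
$$u_j(\mathbb S\oplus S'_j)\le\alpha\, u_j(\mathbb S)$$
for every player $j$ and every strategy $S'_j$. A 1-equilibrium is *exact*. An exact equilibrium is *strict* if every unilateral change lowers the utility of the player who makes it.

### 3.1 Awareness-to-Influence Game

We recall the model of [17]. An instance has a directed graph $G=(V,E)$ with edge probabilities $p$, and products $c_1,\dots,c_n$ with budgets $k_1,\dots,k_n$. Each node $v_i$ has a similarity $w_{i,j}\in[0,1]$ to each product $c_j$. Product $c_j$ may select any $k_j$ nodes as its seed set $S_j$, and these nodes become aware of it.

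Under independent cascade, a node $v$ that becomes aware of $c_j$ gets one attempt to inform each out-neighbor $v_i$. The attempt succeeds with probability $p(v,v_i)\,w_{i,j}$, independently of all other attempts. When diffusion ends, each informed node adopts a product of maximum similarity among those it knows.

The utility $\sigma_j(\mathbb S)$ is the expected sum of $w_{i,j}$ over the nodes $v_i$ that adopt $c_j$. We call an instance *tie-free* if the positive similarities of each node are pairwise distinct. In such an instance the tie-breaking rule does not affect utilities.

### 3.2 Tiered Coverage Games

**Definition 2. (Tiered coverage game)** There are $n$ players and finitely many resources. Resource $e$ has a positive rational value $\omega_e$. A strategy is a set of resources, which it is said to *cover*. Each player has a family of strategies that includes the empty set.

For each resource $e$, the players able to cover $e$ are partitioned into linearly ordered *tiers*. In a profile, $\omega_e$ is divided equally among the covering players in the highest tier that contains a covering player. The utility $u_j$ is the total value that player $j$ receives.

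The game is *$t$-tier* if each resource has at most $t$ tiers. It is *ranked* if all tiers are singletons and all values are integers.

For example, take four resources $e_{xy}$ of value 1, with $x,y\in\{0,1\}$. Player 1 can cover a row and player 2 can cover a column. Player 1 has the higher tier when $x=y$, and player 2 has it otherwise. Whenever both participate, one receives 2, while the other receives 1 and could obtain 2 by switching. Hence no $\alpha$-equilibrium exists for $\alpha<2$.

Every tiered game has an equivalent *ranked form*. Replace each resource by one copy for every linear order that refines its tiers, and divide its value equally among the copies. A strategy that covered the resource now covers all its copies. By symmetry, this preserves all utilities. Then multiply all values by a common denominator.

### 3.3 Properties

We first give two upper bounds by the standard approximate potential method [6, 7]. Suppose that a function $\Phi$ satisfies
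$$u_j(\mathbb S)\le\Phi(\mathbb S)-\Phi(\mathbb S\oplus\emptyset_j)\le\beta\,u_j(\mathbb S)\tag{1}$$
for all $\mathbb S$ and $j$. Then any profile $\mathbb S$ that maximizes $\Phi$ is a $\beta$-equilibrium, because
$$u_j(\mathbb S\oplus S'_j)\le\Phi(\mathbb S\oplus S'_j)-\Phi(\mathbb S\oplus\emptyset_j)\le\Phi(\mathbb S)-\Phi(\mathbb S\oplus\emptyset_j)\le\beta\,u_j(\mathbb S).$$

**Proposition 1.** *Every tie-free AtI instance with $n$ products has an $n$-equilibrium.*

*Proof.* Fix all random choices of the diffusion. If $v_i$ adopts a product of similarity $w$, assign it the score $\sum_{j:\,w_{i,j}\le w}w_{i,j}$. An uninformed node has score zero.

Removing the seeds of $c_j$ leaves awareness of the other products unchanged. If $v_i$ adopted $c_j$, its score falls by at least $w_{i,j}$ and at most $nw_{i,j}$. Otherwise its score does not change. The expected total score therefore satisfies (1) with $\beta=n$. □

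**Proposition 2.** *Every $t$-tier coverage game with $n$ players has a $(1+(t-1)H_n)$-equilibrium.*

*Proof.* Number the tiers of each resource from the bottom. If the highest covering tier of $e$ is $r$ and has $d$ covering players, assign $e$ the score $\omega_e((r-1)H_n+H_d)$. An uncovered resource has score zero.

Withdrawing a player who receives nothing from $e$ does not change this score. Withdrawing one of $d\ge2$ recipients lowers it by exactly $\omega_e/d$. Withdrawing the sole recipient takes it from $\omega_e((r-1)H_n+1)$ to a value in $[0,\omega_e(r-1)H_n]$. The total score thus satisfies (1) with $\beta=1+(t-1)H_n$. □

### 3.4 From Coverage Games to Social Graphs

An embedding in AtI must handle two features of the model. Any product may seed any node, and similarities affect diffusion as well as adoption.

**Lemma 1. (Embedding)** *Let $\alpha\ge1$ be an integer, and let $\Gamma$ be a ranked game with $n$ players and total resource value $W$. One can construct a tie-free AtI instance with $n$ products, independent cascade, unit budgets and a three-layer acyclic graph such that:*

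*(i) if $\Gamma$ has no $\alpha$-equilibrium, neither does the instance;*

*(ii) if $\Gamma$ has a strict equilibrium in nonempty strategies, the instance has an exact equilibrium.*

*The construction takes time polynomial in $\alpha$, $W$ and the size of $\Gamma$ with its strategies listed explicitly.*

*Proof.* Let $K=(\alpha+1)(3W+n)+1$. For each resource $e$, create $K\omega_e$ groups of $K$ *consumers*. A consumer of $e$ has similarity $1-(r-1)/(nK)$ to the product whose player is $r$-th from the top at $e$. Its similarity to products that cannot cover $e$ is zero.

For every product $c_j$ and every group, create a *relay* with edges to all consumers of that group. This relay has similarity 1 to $c_j$ and 0 to all other products.

For every nonempty strategy $A$ of player $j$, create a *hub* of $c_j$. It has edges to the relays of $c_j$ for all groups of all resources in $A$. Hubs have similarity 0 to every product. All edge probabilities are 1.

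A seed profile $\mathbb S$ determines a profile $\mathbb A$ of $\Gamma$. If $c_j$ seeds one of its own hubs, $A_j$ is the corresponding strategy. Otherwise, call its seed *stray* and put $A_j=\emptyset$. We claim that
$$\left|\frac{\sigma_j(\mathbb S)}{K^2}-u_j(\mathbb A)\right|\le\varepsilon:=\frac{3W+n}{K}.\tag{2}$$

The quantity $K^2u_j(\mathbb A)$ counts the consumers of the resources that $j$ wins. It differs from $\sigma_j(\mathbb S)$ in three ways.

First, hubs contribute nothing to $\sigma_j$, and relays contribute at most $KW$.

Second, a stray seed at another product's hub informs no further node, and any other stray seed can reach at most one group. So at most $nK$ consumers can be reached by stray seeds, and each causes an error of at most 1.

Third, consider any remaining consumer, belonging to resource $e$. Only products with $e\in A_j$ can inform it, and each does so with probability equal to its similarity, which is at least $1-1/K$. The winner of $e$ receives an expected contribution in $[1-2/K,1]$. Any other product receives at most $1/K$, since it needs the winner's attempt to fail. There are $K^2W$ consumers, so these errors sum to at most $2KW$. This proves (2).

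Note that $(\alpha+1)\varepsilon<1$. For (i), fix $\mathbb S$. By integrality, some player $j$ has a nonempty deviation in $\mathbb A$ with utility at least $\alpha u_j(\mathbb A)+1$. By (2), moving to the corresponding hub gives $c_j$ at least
$$K^2(\alpha u_j(\mathbb A)+1-\varepsilon)\ge\alpha\sigma_j(\mathbb S)+K^2(1-(\alpha+1)\varepsilon)>\alpha\sigma_j(\mathbb S).$$

For (ii), seed the hubs of the strict equilibrium. Any change of seed changes the corresponding strategy in $\Gamma$, where the mover loses at least 1. In the AtI instance it loses at least $K^2(1-2\varepsilon)>0$. □

## 4 A GAME WITHOUT APPROXIMATE EQUILIBRIA

Fix an integer $\alpha\ge1$ and let $T=\alpha(\alpha+1)$.

The game has a few large players, called *raiders*, and many small players, called *guards*. Each raider drives the guards away from some sites. It also guesses which sites the other raiders have opened, and claims the prizes there. Guards keep the prizes at all other sites, so the average raider earns little.

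The sites that a raider opens are determined by its own guesses, in a way that makes short cycles of correct guesses impossible. This forces many prizes to have few claimants. A raider that deviates and guesses everything correctly then collects far more than the average.

### 4.1 Guarded Sites

A *site* $s$ has its own guard and three resources.

| Resource | Value | Tiers |
|---|---|---|
| Lock $L_s$ | $T$ | raiders above the guard |
| Prize $P_s$ | $1$ | guard above the raiders |
| Exit $Q_s$ | $\alpha+1$ | guard only |

All raiders able to cover a given resource lie in the same tier. The guard has two nonempty strategies: it *watches* by playing $\{L_s,P_s\}$, or *leaves* by playing $\{Q_s\}$. A site is *open* if some raider covers its lock.

**Lemma 2. (Guards)** *In every $\alpha$-equilibrium, a guard watches if and only if its site is not open.*

*Proof.* A guard that watches an open site receives 1, while leaving yields $\alpha+1>\alpha$. If the site is not open and the guard does not watch, it receives at most $\alpha+1$, while watching yields $T+1>\alpha(\alpha+1)$. □

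### 4.2 Labels and Guesses

Let
$$\ell=4\alpha(T+1),\qquad m=2^\ell+1.$$
The raiders are indexed by $[m]$. Let $\mathcal Z$ be the set of all cycles of lengths $2,\dots,\ell$ in the complete digraph on $[m]$. Then $|\mathcal Z|\le\sum_{i=2}^{\ell}m^i/i\le m^\ell$.

A *label* is a vector $x\in\{0,1\}^{\mathcal Z}$. A *view* of raider $a$ is a tuple $y=(y_b)_{b\ne a}$ of labels, which contains one guess for each other raider. The view determines the raider's own label $\lambda_a(y)$ as follows. If $a$ is not on the cycle $Z$, then $\lambda_a(y)[Z]=0$. If $a$ is on $Z$ and its predecessor there is $b$, then
$$\lambda_a(y)[Z]=y_b[Z]+\mathbf 1[a\text{ is the smallest vertex of }Z]\pmod 2.\tag{3}$$

Given views $y^1,\dots,y^m$, write $x_a=\lambda_a(y^a)$. The *guess digraph* has vertex set $[m]$. For $a\ne b$, it contains the arc $b\to a$ when $y^a_b=x_b$, that is, when $a$ guesses the label of $b$ correctly.

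**Lemma 3. (No short cycles)** *For every choice of views, the guess digraph has no cycle of length at most $\ell$.*

*Proof.* There are no loops. Suppose that the digraph contains $Z\in\mathcal Z$. For each arc $b\to a$ of $Z$, Equation (3) gives
$$x_a[Z]=x_b[Z]+\mathbf 1[a\text{ is the smallest vertex of }Z]\pmod 2.$$
Summing over the arcs of $Z$ yields $0=1\pmod 2$. □

The next lemma adapts Fact 1 to digraphs with sinks, using the vertex-deletion averaging of [2]. It holds for every positive integer $\ell$.

**Lemma 4. (Harmonic gain)** *If a digraph $D$ has at least $2^\ell$ vertices and no cycle of length at most $\ell$, then $\varphi(D)\ge\ell/2$.*

*Proof.* We show by induction on $h$ that every $h$-vertex digraph without such cycles satisfies $\varphi(D)\ge\min\{H_h,\ell/2\}$. This suffices because $H_{2^\ell}\ge\ell/2$.

The case $h=0$ is immediate. If $h\ge1$ and $D$ has no sink, Fact 1 gives $2\varphi(D)>\ell$.

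Otherwise, $D$ has $s\ge1$ sinks. Counting the contribution of each vertex $u$ gives
$$\sum_v\varphi(D-v)=\sum_u\left(\frac{h-1-d^+(u)}{1+d^+(u)}+\mathbf 1[d^+(u)>0]\right)=h\,\varphi(D)-s.$$
Hence some vertex $v$ satisfies $\varphi(D)\ge\varphi(D-v)+1/h$. By induction,
$$\varphi(D)\ge\min\{H_{h-1},\ell/2\}+1/h\ge\min\{H_h,\ell/2\}.\qquad\square$$

### 4.3 The Lower Bound

Using one site per label would require exponentially many guards in $|\mathcal Z|$. We instead represent labels by nearly disjoint sets of sites.

By Bertrand's postulate, choose a prime $q$ with $2m|\mathcal Z|\le q\le4m|\mathcal Z|$. Order $\mathcal Z$, and let $f_x\in\mathbb F_q[z]$ be the polynomial of degree less than $|\mathcal Z|$ whose coefficient vector is the label $x$. The set of sites is $[m]\times\mathbb F_q\times\mathbb F_q$. The *footprint* of label $x$ for raider $a$ is
$$F_a(x)=\{(a,z,f_x(z)):z\in\mathbb F_q\}.$$
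Each footprint has $q$ sites, and footprints for different raiders are disjoint. Distinct labels give distinct polynomials, so
$$|F_a(x)\cap F_a(x')|<|\mathcal Z|\qquad\text{for }x\ne x'.\tag{4}$$

Raider $a$ has one nonempty strategy for each view $y$. This strategy covers

- the locks of the sites in $F_a(\lambda_a(y))$, and
- the prizes of the sites in $F_b(y_b)$, for every $b\ne a$.

Together with the guards, this defines a two-tier game $\Gamma_\alpha$.

**Theorem 1.** *For every integer $\alpha\ge1$, the two-tier coverage game $\Gamma_\alpha$ has at most $2^{432\alpha^6}$ players and no $\alpha$-equilibrium.*

*Proof.* The number of players is $m+mq^2\le32m^{2\ell+3}$. Since $m\le2^{\ell+1}$ and $12\le\ell\le12\alpha^3$, its binary logarithm is at most
$$5+(\ell+1)(2\ell+3)\le3\ell^2\le432\alpha^6.$$

Suppose that $\mathbb A$ is an $\alpha$-equilibrium. No raider other than $a$ can cover a lock whose site has first coordinate $a$. Thus every nonempty strategy gives a raider $qT>0$ from locks, and no raider plays the empty set. Let $y^a$ and $x_a$ be the view and label of raider $a$ in $\mathbb A$.

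*Some raider has low utility.* The open sites are exactly the $mq$ sites of $\bigcup_aF_a(x_a)$. By Lemma 2, the prize at every other site goes to its guard. The raiders therefore receive at most $mq(T+1)$ in total. Choose a raider $a$ with
$$u_a(\mathbb A)\le q(T+1).\tag{5}$$

*That raider has a valuable deviation.* Let $a$ switch to the view $(x_b)_{b\ne a}$, while all other players, including the guards, keep their strategies. It again receives $qT$ from locks.

Let $D$ be the guess digraph of $\mathbb A$ with vertex $a$ deleted. It has $2^\ell$ vertices, so Lemmas 3 and 4 give $\varphi(D)\ge\ell/2$.

Fix $b\ne a$. Call a site of $F_b(x_b)$ *clean* if it lies in no footprint $F_b(y^c_b)$ with $c\notin\{a,b\}$ and $y^c_b\ne x_b$. By (4), at least $q-m|\mathcal Z|\ge q/2$ sites of $F_b(x_b)$ are clean.

A clean site is open in $\mathbb A$, so its guard is not watching. Raider $b$ never covers a prize with first coordinate $b$. Any raider $c\notin\{a,b\}$ covers the prize of a clean site exactly when it guesses $x_b$ correctly, and there are $d_D^+(b)$ such raiders. After deviating, $a$ therefore receives $1/(1+d_D^+(b))$ from this prize.

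Summing over $b$ and over the clean sites, the new utility of $a$ is at least
$$qT+\frac q2\,\varphi(D)\ge qT+\frac{q\ell}{4}=qT+\alpha q(T+1).$$
By (5), this exceeds $\alpha\,u_a(\mathbb A)$, a contradiction. □

**Theorem 2.** *For every integer $\alpha\ge1$ and every $n\ge2^{432\alpha^6}$, there is a tie-free AtI instance with $n$ products, independent cascade, unit budgets and a three-layer acyclic graph that has no $\alpha$-equilibrium. In particular, for all large $n$ one can take $\alpha=\lfloor\frac13(\log_2n)^{1/6}\rfloor$.*

*Proof.* Pad $\Gamma_\alpha$ to $n$ players by adding players whose only strategy is empty. Pass to the ranked form and apply Lemma 1(i). The last statement follows from $432<3^6$. □

On these instances, a process that continues as long as some product can gain more than a factor $\alpha$ never terminates, whatever the initial seeds and the order of moves.

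Combining the padded game with Proposition 2 determines the threshold for boundedly many tiers, up to the exponent of the logarithm.

**Corollary 1.** *Let $\alpha_t(n)$ be the infimum of the factors $\alpha$ for which every $n$-player $t$-tier coverage game has an $\alpha$-equilibrium. Then $\alpha_1(n)=1$. For every $t\ge2$ and all large $n$,*
$$\left\lfloor\tfrac13(\log_2n)^{1/6}\right\rfloor\le\alpha_t(n)\le1+(t-1)H_n.$$

## 5 HARDNESS AND LAUNCH GAMES

Section 5.1 turns the lower bound into a computational gap. Section 5.2 shows that large strategy sets are not needed for the factor to be unbounded.

### 5.1 Hardness for Every Constant Factor

**Theorem 3.** *Fix an integer $\alpha\ge1$. For tie-free AtI instances with independent cascade, unit budgets and three-layer acyclic graphs, it is NP-hard to distinguish instances with an exact equilibrium from instances with no $\alpha$-equilibrium. The same holds for $\alpha=c(\log\log|V|)^{1/6}$, where $c>0$ is an absolute constant and $|V|$ is large.*

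*Proof.* We reduce from 3SAT. Take the ranked form of $\Gamma_\alpha$ and multiply its values by $\alpha+1$. In every profile of this game, some player can raise its utility from $u$ to at least
$$\alpha u+\alpha+1>\alpha(u+1).\tag{6}$$

Given a formula $\psi$, create one disjoint copy of this game for each clause. Call the resources of these copies *original*, and let $B$ be their total value. Give each player in each copy an additional *fallback* strategy, consisting of a new private resource of value 1.

For each variable $z$, add two players, a *chooser* and a *partner*. For each $\tau\in\{0,1\}$, add two resources of value $B+1$. One ranks the chooser above the partner, and the other has the opposite order. Strategy $\tau$ of either player covers both resources. Strategy $\tau$ of the chooser also covers all original resources of the clauses satisfied by $z=\tau$. At original resources, choosers rank above the players of the copy, and are ordered among themselves by variable index.

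Suppose that $\psi$ is satisfiable. Let the choosers play a satisfying assignment, the partners the opposite values, and all other players their fallbacks. Each chooser and partner receives at least $2B+2$, and would receive at most $2B+1$ after any deviation. Every other player receives 1 and would receive 0 after any deviation, because choosers cover all original resources. This is a strict equilibrium in nonempty strategies.

Suppose that $\psi$ is unsatisfiable, and take any profile. The choosers define a partial assignment, so there is a clause whose copy no chooser covers. In that copy, replacing fallbacks by empty strategies lowers each utility by at most 1 and does not affect the value of a deviation to an original strategy. By (6), some player of the copy can gain more than a factor $\alpha$. Hence there is no $\alpha$-equilibrium.

Lemma 1 transfers both conclusions to AtI.

It remains to bound the size. Each raider of $\Gamma_\alpha$ has at most $2^{m|\mathcal Z|}$ strategies. Passing to the ranked form splits each resource into at most $m!$ copies and scales the values by at most $m!$. The reduction thus takes time polynomial in $|\psi|$ and $2^{2^{O(\alpha^6)}}$. This is polynomial for fixed $\alpha$. It also stays polynomial for $\alpha=\lfloor c_0(\log\log|\psi|)^{1/6}\rfloor$ with a sufficiently small constant $c_0>0$. Since $|V|$ is then polynomial in $|\psi|$, the second statement follows. □

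In these instances, each product informs each node with probability 0, 1 or the corresponding similarity, independently of the other products. Utilities and $\alpha$-equilibria can therefore be checked in polynomial time. It follows that, unless P = NP, no polynomial-time algorithm finds an $\alpha$-equilibrium even when an exact equilibrium is promised to exist.

### 5.2 Launch Games and Stable Menus

A *launch game* is a tiered coverage game in which each player has exactly two nonempty strategies. One is a *campaign*. The other is an *outside option*, consisting of one resource that appears in no other strategy. Guards already have this form.

**Theorem 4.** *For every integer $\alpha\ge1$, there is a two-tier launch game with no $\alpha$-equilibrium whose outside options take only two values.*

*Proof.* Keep $T=\alpha(\alpha+1)$, and for this proof set
$$\theta=2\alpha(T+1),\qquad \ell=4\alpha\theta,\qquad M=2^\ell\ell.$$
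Let $D$ be the digraph given by Fact 2 for $\ell$ and $M$. For each vertex $x$, create a guarded site and a raider. Add one *common* resource of value $M$, at which all raiders form a single tier.

Raider $x$ has an outside option of value $\theta$. Its campaign covers the common resource, the lock $L_x$, and the prizes $P_y$ for all arcs $y\to x$.

Suppose that an $\alpha$-equilibrium exists. Let $S$ be the set of raiders that play their campaigns, and let $k=|S|$. Each of them receives at least $\theta/\alpha=2(T+1)$. The open sites are exactly those indexed by $S$, so Lemma 2 bounds the total utility of these raiders by $M+k(T+1)$. Hence $k\le M/(T+1)\le M$.

By Fact 2, $S$ has a common out-neighbor $x$. Since $D$ has no loops, $x\notin S$, and raider $x$ receives at most $\theta$. By launching its campaign, it would receive at least
$$\frac{M}{k+1}+\varphi(D[S]).$$
If $k<2^\ell$, the first term is at least $\ell$. Otherwise, Lemma 4 shows that the second term is at least $\ell/2$. In both cases the deviation yields at least $2\alpha\theta>\alpha\theta$, a contradiction. □

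Consider now the menu problem of [9], extended so that each good has its own cost. Every agent has a strict preference list over a subset of the goods and uses her favorite offered good on that list, if there is one. Call a menu *$\alpha$-stable* if each offered good has at least as many users as its cost, and each omitted good would, if added, attract fewer than $\alpha$ times its cost.

**Corollary 2.** *For every integer $\alpha\ge1$, there is a menu problem with two distinct costs that has no $\alpha$-stable menu.*

*Proof.* Take the ranked form of the game in Theorem 4. Make each campaign a good, with cost equal to the value of its player's outside option. Replace each campaign resource $e$ by $\omega_e$ agents who list the campaigns covering $e$ in rank order.

Given an $\alpha$-stable menu, let the players of the offered goods launch and the others take their outside options. A launching player receives at least its outside value. Any other player would receive less than $\alpha$ times its outside value by launching. The profile is an $\alpha$-equilibrium, contradicting Theorem 4. □

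The proof uses the difference between the two costs. It does not settle the equal-cost question of [9].

## 6 CONCLUSION

Constant-factor equilibria of the AtI game are efficient whenever they exist. We showed that, under independent cascade with unit budgets, no constant factor guarantees their existence, and that recognizing instances that have them is NP-hard for every constant. The obstruction is already present in coverage games with two priority tiers, where the threshold is polylogarithmic in the number of players. These results do not affect the single-round guarantee of [17], which does not require an equilibrium.

Our instances are very large, so the results rule out general guarantees and make no prediction about typical networks. For tie-free AtI instances, our bounds leave a gap between $\Omega((\log n)^{1/6})$ and $n$. The construction also does not cover linear threshold diffusion, or markets in which every product has at least two seeds. In the latter case a guard can watch and leave at the same time, and it would be interesting to know whether a second seed restores a constant factor.
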